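# HARDNESS OF OPTIMIZING A FIXED RANDOM CRITERION FOR THE RANDOMIZED DOUGLAS-RACHFORD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized Douglas-Rachford (DR) method for a consistent linear system draws ordered pairs of hyperplanes from a fixed distribution, called the random criterion. We determine how well this criterion can be optimized in polynomial time. Let $K_*$ be the least number of iterations in which some fixed criterion halves the root mean square error from every initial point. If all angles between the hyperplanes are at least $\theta$, a semidefinite program gives a criterion that needs at most $64K_*\min\{K_*,\sin^{-2}\theta\}$ iterations. Our main result is that both bounds are sharp unless P = NP. For every sufficiently small $\theta$, the factor $\sin^{-2}\theta$ can be improved by at most an absolute constant. For unrestricted angles, $K_*^2$ cannot be replaced by a lower power, even with an extra factor polynomial in the dimensions. The hard systems are real and have at most three nonzero entries in each row.

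**2020 Mathematics Subject Classification.** 65F10, 68Q17, 68W20, 90C22.

**Key words and phrases.** System of linear equations, Douglas-Rachford method, optimal sampling, hardness of approximation.

## 1. Introduction

Let
$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m, \tag{1}$$
be a consistent linear system with rows $a_1^*,\dots,a_m^*$. Solving (1) means finding a common point of the hyperplanes $C_i=\{x\mid a_i^*x=b_i\}$.

The randomized Kaczmarz method [15] projects onto one random hyperplane in each iteration. Good probabilities for it can be computed efficiently. Dai, Soltanalian and Pelckmans [6] optimized its rate bound by a semidefinite program; see [1, 10] for related results.

Starting from the cyclic DR scheme [4], Hu and Cai [14] introduced a randomized DR method. It draws an ordered pair of hyperplanes, reflects in both, and averages the result with the current point. They proved that the expectation converges to a solution and the variance to zero for every fixed criterion whose pairs cover all the hyperplanes. In their conclusion they suggested using the angles between the hyperplanes, which can be computed beforehand, to optimize the method.

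Later work analyzes particular criteria. Han, Su and Xie [13] proved a linear rate for independently drawn indices. Guo, Xiang, Han and Xie [12] treated sampling without replacement and volume sampling, which favors pairs with large angles. To our knowledge, no published result says how close an efficiently computed criterion can come to the best one.

In this article, we answer this question for rational matrices and criteria that stay fixed during the iteration. Let $K(p)$ be the number of iterations that the criterion $p$ needs to halve the root mean square error from every initial point, and let $K_*$ be its minimum. If all angles are at least $\theta$, the semidefinite program of [6] leads to a criterion with
$$K(p)\le 64\,K_*\min\{K_*,\ \sin^{-2}\theta\}$$
(Theorem 3.1). Our main result, Theorem 4.4, is the matching lower bound. Unless P = NP, no polynomial time algorithm guarantees any of the following:

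- $K(p)\le\beta K_*/\sin^2\theta$ on systems with all angles at least $\theta$, where $\beta>0$ is an absolute constant and $\theta$ is any sufficiently small fixed angle;
- $K(p)\le (mn)^dK_*^{2-\eta}$ on all systems, for fixed $d$ and $\eta>0$;
- $K(p)\le 2^{(mn)^d}K_*$ on all systems, for fixed $d$.

The algorithm may use the whole matrix, not only the angles. The lower bounds also hold for the asymptotic rates of the expectation and of the mean square error. The difficulty lies in choosing which hyperplane of a pair comes first: among criteria that give both orders equal probability, the semidefinite program is optimal within a factor of 32.

Several ideas come from other areas. Non-reversibility is known to give square-root speedups for Markov chains [5, 7]. The Lyapunov function in Lemma 4.2 follows the hypocoercivity method [8], and the proof of Theorem 3.1 uses the hybrid argument of [2]. Finding a stable matrix in a general parametrized family is NP-hard [3], but in our family every covering criterion converges and only the speed is in question.

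## 2. Preliminary

### 2.1. Notations and problems

We assume that $A$ has rank $n\ge2$, no zero row and no two parallel rows. A system of lower column rank can be restricted to the span of the $a_i$. In statements about running time, matrices and criteria have rational entries written in binary.

We write $\langle x,y\rangle=x^*y$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. Let $Q_i=a_ia_i^*/\|a_i\|^2$, and let $\Pi_{ij}$ be the orthogonal projector onto $\operatorname{span}\{a_i,a_j\}$. The angle $\theta_{ij}\in(0,\pi/2]$ between $C_i$ and $C_j$ is given by
$$\cos\theta_{ij}=\frac{|\langle a_i,a_j\rangle|}{\|a_i\|\|a_j\|},$$
and $\theta(A)$ is the smallest of these angles.

We move the solution to the origin, so that the iteration point equals the error. The reflection in $C_i$ and the DR operator are then
$$R_i=I-2Q_i,\qquad T_{ij}=\tfrac12(I+R_jR_i).$$
A *criterion* is a probability vector $p=(p_{ij})_{i\ne j}$. It is *symmetric* if $p_{ij}=p_{ji}$ for all $i\ne j$. The randomized DR method is
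$$x_k=T_{i_kj_k}x_{k-1},$$
where the pairs $(i_k,j_k)$ are drawn independently from $p$. Thus $\mathbb Ex_k=G^kx_0$ with $G=\sum p_{ij}T_{ij}$.

Put $E_k=\max_{\|x_0\|=1}(\mathbb E\|x_k\|^2)^{1/2}$. Independence gives $E_{k+l}\le E_kE_l$, so $\rho_2=\lim E_k^{1/k}=\inf E_k^{1/k}$ exists. Let $\rho_1$ be the spectral radius of $G$. We use three costs, each possibly infinite:
$$K(p)=\min\{k\mid E_k\le\tfrac12\},\qquad K_1(p)=\frac1{2(1-\rho_1)},\qquad K_2(p)=\frac1{2(1-\rho_2)}.$$
The last two measure the asymptotic speed of the expectation and of the root mean square error. Jensen's inequality gives $\|G^k\|\le E_k$. For finite $K$, we also have $1-K(1-\rho_2)\le\rho_2^{K}\le\frac12$. Hence
$$K_1(p)\le K_2(p)\le K(p). \tag{2}$$
The problem is to find, given $A$, a criterion of nearly minimal cost.

### 2.2. Useful lemmas

Define
$$L_{ij}=I-T_{ij},\qquad W_{ij}=(Q_i-Q_j)^2,\qquad J_{ij}=Q_iQ_j-Q_jQ_i.$$

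**Lemma 2.1.** *We have $L_{ij}=W_{ij}+J_{ij}$, $L_{ij}^*=L_{ji}$ and $W_{ij}=\sin^2\theta_{ij}\,\Pi_{ij}$. For every $x$,*
$$\operatorname{Re}\langle x,L_{ij}x\rangle=\|L_{ij}x\|^2=\|(Q_i-Q_j)x\|^2=\sin^2\theta_{ij}\,\|\Pi_{ij}x\|^2. \tag{3}$$

**Proof.** Expanding gives $L_{ij}=Q_i+Q_j-2Q_jQ_i=R_j(Q_i-Q_j)$. The first expression proves the first two claims. On $\operatorname{span}\{a_i,a_j\}$, the Hermitian operator $Q_i-Q_j$ has trace zero, and its square has trace $2\sin^2\theta_{ij}$. So its eigenvalues there are $\pm\sin\theta_{ij}$, which gives the formula for $W_{ij}$. Finally, (3) holds because $R_j$ is unitary and $J_{ij}$ is skew-Hermitian. □

For a criterion $p$, let
$$W=\sum p_{ij}W_{ij},\qquad J=\sum p_{ij}J_{ij},\qquad M=I-G=W+J.$$
Only $J$ depends on the order within the pairs. By (3), $\|T_{ij}x\|^2=\|x\|^2-\|L_{ij}x\|^2$. So each $T_{ij}$ is nonexpansive, and
$$\mathbb E\|T_{ij}x\|^2=\|x\|^2-\langle x,Wx\rangle. \tag{4}$$

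**Lemma 2.2.** *Let $y_1,\dots,y_r$ be orthonormal vectors and $\kappa_1,\dots,\kappa_r\ge0$. If $|\langle x,My_l\rangle|^2\le\kappa_l\langle x,Wx\rangle$ for all $x$ and $l$, then*
$$1-\rho_1\le\frac n{r^2}\sum_{l=1}^r\kappa_l.$$

**Proof.** We may assume $\rho_1<1$, so that $M$ is invertible. The Hermitian part of $M^{-1}$ is $N=M^{-1}W(M^*)^{-1}\succeq0$. Taking $x=(M^*)^{-1}y_l$ gives $1\le\kappa_l\langle y_l,Ny_l\rangle$. Every eigenvalue of $M$ has modulus at least $1-\rho_1$. Therefore
$$\frac n{1-\rho_1}\ge\operatorname{Re}\operatorname{tr}M^{-1}=\operatorname{tr}N\ge\sum_l\frac1{\kappa_l}\ge\frac{r^2}{\sum_l\kappa_l}.\qquad\square$$

A *coloring* of a graph is a map from its vertices to $\{1,2,3\}$. An edge is *monochromatic* if its ends have the same color, and a coloring is *proper* if it has no such edge. We use the following consequence of the PCP theorem.

**Theorem 2.3** (Feige, Halldórsson, Kortsarz and Srinivasan [9]). *There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish 5-regular graphs that have a proper coloring from 5-regular graphs in which every coloring leaves at least a fraction $\gamma$ of the edges monochromatic.*

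## 3. A criterion computable in polynomial time

For a probability vector $q$ on the rows, let $B(q)=\sum q_iQ_i$, and put $\lambda_*=\max_q\lambda_{\min}(B(q))$. This is the semidefinite program of [6]. We combine it with the product sampling of [13].

---
**Algorithm 1** Criterion from a semidefinite program

**Input:** The matrix $A$.

**Output:** A symmetric criterion $\hat p$.

1: Find a probability vector $q$ with $\lambda_{\min}(B(q))\ge\lambda_*/2$.

2: Output $\hat p_{ij}=q_iq_j/(1-\sum_lq_l^2)$ for $i\ne j$.

---

For uniform $q$ we have $\lambda_*\ge\det B(q)$, and this is a positive rational number of polynomial length. So Step 1 takes polynomial time by the ellipsoid method [11].

**Theorem 3.1.** *The output of Algorithm 1 satisfies*
$$K(\hat p)\le64\,K_*\min\{K_*,\ \sin^{-2}\theta(A)\}.$$
*Moreover, $K(\hat p)\le32K(p)$ for every symmetric criterion $p$.*

**Proof.** Let $\lambda=\lambda_{\min}(B)$, where $B=B(q)$. Since $\operatorname{tr}B=1$ and $n\ge2$, the eigenvalues of $B$ lie in $[\lambda,1-\lambda]$, and $\lambda\le\frac12$. For $\hat p$ this gives
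$$W\succeq\sum_{i,j}q_iq_j(Q_i-Q_j)^2=2(B-B^2)\succeq\lambda I.$$
By (4), $E_k^2\le(1-\lambda)^k$. Hence
$$K(\hat p)\le\lceil\lambda^{-1}\ln4\rceil\le2/\lambda, \tag{5}$$
and so $K(\hat p)\le4/\lambda_*$.

We next bound $K_*$ from below. By the minimax theorem, there is $X\succeq0$ with $\operatorname{tr}X=1$ and $\operatorname{tr}(Q_iX)\le\lambda_*$ for all $i$. The matrix $Y=X^{1/2}$ satisfies
$$\|Y\|_F=1,\qquad\|(Q_i-Q_j)Y\|_F\le2\sqrt{\lambda_*}.$$
For any $n\times n$ matrix $Z$, nonexpansiveness and (3) give
$$\|T_{ij}Z-Y\|_F\le\|Z-Y\|_F+\|L_{ij}Y\|_F\le\|Z-Y\|_F+2\sqrt{\lambda_*}. \tag{6}$$
For vectors $z$ and $y$, (3) also gives
$$\|T_{ij}z-y\|^2=\|z-y\|^2-\|L_{ij}z\|^2+2\operatorname{Re}\langle\Pi_{ij}y,L_{ij}z\rangle\le\|z-y\|^2+\|\Pi_{ij}y\|^2.$$
Summing over the columns, we obtain
$$\|T_{ij}Z-Y\|_F^2\le\|Z-Y\|_F^2+4\lambda_*/\sin^2\theta(A). \tag{7}$$

Apply $K_*$ iterations of an optimal criterion to $Y$. The result $Z$ satisfies $\mathbb E\|Z\|_F^2\le\frac14$, so some realization has $\|Z-Y\|_F\ge\frac12$. By (6) and (7),
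$$K_*\ge\frac1{4\sqrt{\lambda_*}},\qquad K_*\ge\frac{\sin^2\theta(A)}{16\lambda_*}.$$
Together with $K(\hat p)\le4/\lambda_*$, these prove the first claim.

If $p$ is symmetric, then $G=I-W$. Since $W_{ij}\preceq2(Q_i+Q_j)$, we have $W\preceq4B(q')$ for $q'_i=\sum_jp_{ij}$. Thus $1-\rho_1\le4\lambda_*$, and (2) gives $K(p)\ge1/(8\lambda_*)$. □

## 4. Lower bounds

We now build a linear system from a graph. Its rows form groups of three nearly parallel vectors. The order of the reflections inside each group determines one linear functional, and the kernels of these functionals define a coloring. A monochromatic edge then produces a slowly converging direction.

### 4.1. The linear system of a graph

Let $\Gamma$ be a 5-regular graph with $\nu$ vertices, and let $\varepsilon\in(0,\frac14]$ be rational. The groups of rows are called *triples*. Each vertex $s$ has two *vertex triples*, $(s,1)$ and $(s,2)$. Each edge $st$ has three *edge triples* $(st,\alpha)$, where $\alpha\in\{1,2,3\}$. There are $h=19\nu/2$ triples in total.

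The standard basis vectors are named as follows:

- $u_c$, for each triple $c$;
- $w_{s,\alpha}$, for each vertex $s$ and color $\alpha$;
- $v_c$, for each edge triple $c$.

We write $x=x_u+x_w+x_v$ for the corresponding decomposition. The three rows of the triple $c$ are
$$u_c,\qquad u_c+\varepsilon z_{c,1},\qquad u_c+\varepsilon z_{c,2},$$
where $z_{c,1}$ and $z_{c,2}$ are given in Table 1.

**Table 1.** The vectors defining the triples

| $c$ | $z_{c,1}$ | $z_{c,2}$ |
|---|---|---|
| $(s,1)$ | $w_{s,1}$ | $w_{s,2}$ |
| $(s,2)$ | $w_{s,2}$ | $w_{s,3}$ |
| $(st,\alpha)$ | $w_{s,\alpha}+\varepsilon v_c$ | $w_{t,\alpha}+\varepsilon v_c$ |

Call this matrix $A(\Gamma,\varepsilon)$. It has $n=20\nu$ columns, $m=57\nu/2$ rows and rank $n$. Each row has at most three nonzero entries. The second and third rows of $c$ have the same squared norm
$$\sigma_c=1+\varepsilon^2\|z_{c,1}\|^2\in[1+\varepsilon^2,\ 1.1].$$

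**Lemma 4.1.** *If rows $i,j$ lie in different triples, then $\sin\theta_{ij}\ge\frac12$. If they are distinct rows of one triple, then $\sin\theta_{ij}\ge\varepsilon/\sqrt2$ and $\|a_i-a_j\|\le\sqrt2\,\varepsilon$.*

**Proof.** Rows of different triples have inner product $0$ or $\varepsilon^2$, and all rows have norm at least 1. This proves the first claim. Within a triple, the first row and either other row satisfy $\sin^2\theta_{ij}=1-1/\sigma_c\ge\varepsilon^2/2$. The last two rows satisfy $\cos\theta_{ij}=1-\varepsilon^2/\sigma_c$, so again $\sin^2\theta_{ij}\ge\varepsilon^2/2$. The bound on the differences follows from Table 1. □

### 4.2. From a coloring to a criterion

**Lemma 4.2.** *If $\Gamma$ has a proper coloring, then $A(\Gamma,\varepsilon)$ has a criterion with $K(p)\le4000\,n/\varepsilon^2$.*

**Proof.** Let $\chi$ be a proper coloring. In each triple $c$ we select one of $z_{c,1},z_{c,2}$ and call it $z_c$.

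For a vertex $s$, let $\alpha<\alpha'$ be the two colors different from $\chi(s)$. Select $w_{s,\alpha}$ in $(s,1)$ and $w_{s,\alpha'}$ in $(s,2)$. For an edge triple $c=(st,\alpha)$, at least one end of the edge, say $s$, does not have color $\alpha$. Select $w_{s,\alpha}+\varepsilon v_c$, and let $c'$ be the vertex triple in which $w_{s,\alpha}$ is selected. Then
$$z_c-z_{c'}=\varepsilon v_c. \tag{8}$$
Each vertex triple occurs as $c'$ for at most five edge triples $c$.

The criterion draws a triple $c$ and an index $l\in\{1,2\}$ uniformly, and uses the rows $u_c$ and $u_c+\varepsilon z_{c,l}$. If $z_{c,l}$ is selected, the row $u_c$ comes first. Otherwise both orders are equally likely. With $\delta=\varepsilon^2/(2h)\ge\varepsilon^2/n$, we obtain
$$J=\frac{\varepsilon}{2h}\sum_c\frac{u_cz_c^*-z_cu_c^*}{\sigma_c},\qquad W=\delta\sum_c\sum_{l=1}^2\frac{\|z_{c,l}\|^2u_cu_c^*+z_{c,l}z_{c,l}^*}{\sigma_c}. \tag{9}$$

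Fix $x$, and put $\omega=\langle x,Wx\rangle^{1/2}$. The coefficient $2\|z_{c,1}\|^2/\sigma_c$ lies in $[1,2]$. In the sum $\sum_{c,l}|\langle z_{c,l},x\rangle|^2$, the vertex triples contribute between $\|x_w\|^2$ and $2\|x_w\|^2$. The edge triples contribute at most $10\|x_w\|^2+4\varepsilon^2\|x_v\|^2$. Hence
$$\delta\|x_u\|^2+\tfrac12\delta\|x_w\|^2\le\omega^2\le12\delta\|x\|^2. \tag{10}$$

To control $x_v$ as well, we introduce
$$F=\sum_{c\text{ an edge triple}}v_c\,(\sigma_cu_c-\sigma_{c'}u_{c'})^*.$$
The bound of five above gives $\|F\|\le1.1\sqrt6\le3$. Let $\Pi_v$ be the projector $x\mapsto x_v$. From the definition of $F$, (8) and (9),
$$F=\Pi_vF,\qquad Fx=Fx_u,\qquad FJ=\delta\Pi_v,\qquad\|\Pi_vJ\|\le\delta.$$
For one iteration $x'=x-L_{ij}x$, it follows that
$$\mathbb E\langle x',Fx'\rangle-\langle x,Fx\rangle=-\delta\|x_v\|^2-\langle x,FWx\rangle-\langle\Pi_vMx,Fx_u\rangle+\mathbb E\langle L_{ij}x,FL_{ij}x\rangle.$$
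We estimate the four terms using (3) and (10):
$$\begin{aligned}
-\delta\|x_v\|^2&\le-\delta\|x\|^2+2\omega^2,\\
|\langle x,FWx\rangle|&\le3\sqrt{12\delta}\,\omega\|x\|,\\
|\langle\Pi_vMx,Fx_u\rangle|&\le13\delta\|x\|\cdot3\|x_u\|\le39\sqrt\delta\,\omega\|x\|,\\
|\mathbb E\langle L_{ij}x,FL_{ij}x\rangle|&\le3\omega^2.
\end{aligned}$$
So the real part of their sum is at most
$$-\delta\|x\|^2+50\sqrt\delta\,\omega\|x\|+5\omega^2\le-\tfrac12\delta\|x\|^2+1255\,\omega^2.$$

Let $\Phi(x)=\|x\|^2+\frac1{1300}\operatorname{Re}\langle x,Fx\rangle$. Then $0.997\|x\|^2\le\Phi(x)\le1.003\|x\|^2$. Using (4), we get
$$\mathbb E\,\Phi(x')\le\Phi(x)-\frac\delta{2600}\|x\|^2\le\Big(1-\frac\delta{2700}\Big)\Phi(x).$$
Thus $E_k^2\le1.01(1-\delta/2700)^k$, and $K(p)\le\lceil2700\,\delta^{-1}\ln4.04\rceil\le4000\,n/\varepsilon^2$. □

### 4.3. From a criterion to a coloring

Now let $p$ be an arbitrary criterion for $A(\Gamma,\varepsilon)$. It may also pair rows from different triples. For a triple $c$, put $J_c=\sum_{i,j\in c,\,i\ne j}p_{ij}J_{ij}$. Since the rows are real,
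$$J_{ij}y=\frac{\langle a_i,a_j\rangle}{\|a_i\|^2\|a_j\|^2}\big(\langle a_j,y\rangle a_i-\langle a_i,y\rangle a_j\big). \tag{11}$$
If $y_u=0$, the inner products of the rows of $c$ with $y$ are $0$, $\varepsilon\langle z_{c,1},y\rangle$ and $\varepsilon\langle z_{c,2},y\rangle$. So (11) determines real numbers $\mu_{c,1},\mu_{c,2}$ such that
$$\varphi_c(y):=\langle u_c,J_cy\rangle=\mu_{c,1}\langle z_{c,1},y\rangle+\mu_{c,2}\langle z_{c,2},y\rangle\qquad\text{whenever }y_u=0. \tag{12}$$

For each vertex $s$, the two equations $\varphi_{(s,1)}(\xi)=\varphi_{(s,2)}(\xi)=0$ have a nonzero real solution $\xi_s\in\operatorname{span}\{w_{s,1},w_{s,2},w_{s,3}\}$. Let $\chi_p(s)$ be the index of a coordinate of $\xi_s$ with largest modulus, and scale $\xi_s$ so that this coordinate equals 1. Any remaining choices are arbitrary. The coloring $\chi_p$ can be computed from $p$ in polynomial time.

**Lemma 4.3.** *If $\chi_p$ has $\ell$ monochromatic edges, then*
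$$K_1(p)\ge\frac{\ell^2}{10^6\,n\,\varepsilon^4}.$$

**Proof.** Assume $\ell\ge1$, and fix a monochromatic edge $st$. Let $\mathcal C_{st}$ consist of the vertex triples of $s$ and $t$, together with the edge triples of all edges incident to $s$ or $t$.

*Step 1: a test vector.* We construct a real unit vector $y$ with three properties:

(a) $y$ is a combination of the vectors $w_{s,\alpha}$, $w_{t,\alpha}$ and the vectors $v_c$ with $c\in\mathcal C_{st}$;

(b) every coordinate of $y_w$ has modulus at most $\varepsilon$;

(c) $\varphi_c(y)=0$ for every triple $c$.

If some edge triple $c\in\mathcal C_{st}$ has $\mu_{c,1}+\mu_{c,2}=0$, then $y=v_c$ has these properties. Otherwise let
$$\tilde y=\varepsilon(\xi_s+\xi_t)+\sum_c\tau_cv_c,\qquad\tau_c=-\frac{\varphi_c(\xi_s+\xi_t)}{\mu_{c,1}+\mu_{c,2}},$$
where $c$ runs over the edge triples in $\mathcal C_{st}$.

For these triples, $\varphi_c(\tilde y)=0$ by (12). For the vertex triples in $\mathcal C_{st}$, this holds by the choice of $\xi_s$ and $\xi_t$. For triples outside $\mathcal C_{st}$, it holds because $\tilde y$ is orthogonal to their rows.

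Let $\alpha$ be the common color of $s$ and $t$. For $c=(st,\alpha)$, we have $\varphi_c(\xi_s+\xi_t)=\mu_{c,1}+\mu_{c,2}$, so $\tau_c=-1$. Hence $\|\tilde y\|\ge1$, and $y=\tilde y/\|\tilde y\|$ satisfies (a)–(c).

By (a), $y$ is orthogonal to all rows outside $\mathcal C_{st}$. By (a) and (b), all rows satisfy
$$|\langle a_i,y\rangle|\le2\varepsilon^2,\qquad\|(Q_i-Q_j)y\|\le4\varepsilon^2. \tag{13}$$

*Step 2: an estimate for $My$.* Fix $x$, and put $d_{ij}=\|(Q_i-Q_j)x\|$. Then $\sum p_{ij}d_{ij}^2=\langle x,Wx\rangle$. A pair with no row in $\mathcal C_{st}$ contributes nothing to $My$.

If $i$ and $j$ lie in different triples, Lemmas 2.1 and 4.1 and (13) give
$$|\langle x,L_{ij}y\rangle|=|\langle L_{ji}x,\Pi_{ij}y\rangle|\le d_{ij}\,\frac{4\varepsilon^2}{\sin\theta_{ij}}\le8\varepsilon^2d_{ij}. \tag{14}$$
If they lie in the same triple $c$, the Hermitian part satisfies
$$|\langle x,W_{ij}y\rangle|\le4\varepsilon^2d_{ij}. \tag{15}$$

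We estimate the skew-Hermitian parts within $c$ together. Put $\bar p_{ij}=p_{ij}+p_{ji}$. By (11) and (13),
$$J_cy=\sum_{i\in c}g_ia_i,\qquad|g_i|\le2\varepsilon^2\sum_{j\in c,\,j\ne i}\bar p_{ij}.$$
Every row of $c$ has inner product 1 with $u_c$. Thus property (c) says that $\sum_{i\in c}g_i=0$.

Label the three rows $i,j,j'$ so that $\bar p_{jj'}$ is the smallest of the three weights. Then
$$J_cy=g_j(a_j-a_i)+g_{j'}(a_{j'}-a_i),\qquad|g_j|\le4\varepsilon^2\bar p_{ij},\quad|g_{j'}|\le4\varepsilon^2\bar p_{ij'}.$$
By (3) and Lemma 4.1,
$$|\langle x,a_j-a_i\rangle|\le\|a_j-a_i\|\,\|\Pi_{ij}x\|\le2d_{ij},$$
and the same holds with $j'$ in place of $j$. Therefore
$$|\langle x,J_cy\rangle|\le8\varepsilon^2(\bar p_{ij}d_{ij}+\bar p_{ij'}d_{ij'}). \tag{16}$$

Let $S_{st}$ be the set of ordered pairs with a row in $\mathcal C_{st}$, and let $\pi_{st}$ be its probability. We add (14)–(16), giving (14) and (15) the weights $p_{ij}$. The Cauchy-Schwarz inequality then yields
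$$|\langle x,My\rangle|^2\le\Big(12\varepsilon^2\sum_{(i,j)\in S_{st}}p_{ij}d_{ij}\Big)^2\le144\,\varepsilon^4\,\pi_{st}\,\langle x,Wx\rangle. \tag{17}$$

*Step 3: many test vectors.* Call two edges close if they share a vertex or are joined by an edge. Each edge is close to at most 40 others. So we can greedily choose $r\ge\ell/41$ monochromatic edges, no two of which are close.

Their sets $\mathcal C_{st}$ are disjoint. Since a pair has only two rows, the numbers $\pi_{st}$ sum to at most 2. By (a), their test vectors have disjoint supports and are therefore orthonormal. Lemma 2.2 and (17) give $1-\rho_1\le288\,n\varepsilon^4/r^2$. The claim follows from $576\cdot41^2<10^6$. □

### 4.4. Hardness of approximation

**Theorem 4.4.** *Assume P ≠ NP. Let $\mathcal K$ be any of the costs $K,K_1,K_2$, and let $\mathcal K_*$ be its infimum over all criteria. Put $\beta=10^{-13}\gamma^2$, with $\gamma$ from Theorem 2.3. Fix $d\in\mathbb N$, $\eta\in(0,1]$ and an acute angle $\theta$ with $0<\sin^2\theta\le\beta$.*

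*For each guarantee below, there is no polynomial time algorithm that returns a criterion $p$ with that guarantee for every real rational matrix $A$ with at most three nonzero entries in each row:*

*(i) $\mathcal K(p)\le\beta\,\mathcal K_*/\sin^2\theta$ whenever $\theta(A)\ge\theta$;*

*(ii) $\mathcal K(p)\le(mn)^d\,\mathcal K_*^{\,2-\eta}$;*

*(iii) $\mathcal K(p)\le2^{(mn)^d}\,\mathcal K_*$.*

*The same holds if the algorithm only has to return a number between $\mathcal K_*$ and the right-hand side.*

**Proof.** Let $\Gamma$ be a graph of one of the two kinds in Theorem 2.3, and let $A=A(\Gamma,\varepsilon)$. The graph has $n/8$ edges. Put
$$\Lambda=10^{-8}\gamma^2n/\varepsilon^4.$$
By (2) and Lemmas 4.2 and 4.3, we have two facts.

- If $\Gamma$ has a proper coloring, then $\mathcal K_*\le4000\,n/\varepsilon^2$.
- If $\chi_p$ leaves at least a fraction $\gamma$ of the edges monochromatic, then $\mathcal K(p)\ge\Lambda$.

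We choose $\varepsilon$ so that the right-hand side of the guarantee is below $\Lambda$ whenever $\Gamma$ has a proper coloring.

For (i), fix a rational $\varepsilon\in[\sqrt2\sin\theta,\,2\sin\theta]$. Then $\varepsilon\le\frac14$, and $\theta(A)\ge\theta$ by Lemma 4.1. The right-hand side is at most $16000\,\beta n/\varepsilon^4<\Lambda$.

For (ii), take $\varepsilon=n^{-D}$. The ratio of the right-hand side to $\Lambda$ is at most $\varepsilon^{2\eta}$ times a fixed polynomial in $n$. It is below 1 when the integer constant $D$ is large enough.

For (iii), take $\varepsilon=2^{-(mn)^d-D}$, again with a large integer constant $D$.

In each case, $A$ can be written down in polynomial time. Suppose the algorithm exists. Run it on $A$, and compute $\chi_p$ from its output. If $\Gamma$ has a proper coloring, then $\mathcal K(p)<\Lambda$, so $\chi_p$ leaves less than a fraction $\gamma$ of the edges monochromatic. If $\Gamma$ is of the other kind, no coloring does so. Counting the monochromatic edges therefore distinguishes the two kinds, which implies P = NP.

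Finally, graphs of the second kind have $\mathcal K_*\ge\Lambda$. If the algorithm returns only a number, it suffices to compare that number with $\Lambda$. □

**Remark 1.** The criterion in Lemma 4.2 uses every row, so it meets the covering condition of [14]. Its distribution on unordered pairs does not depend on the coloring. Hence Theorem 4.4 remains true when the probabilities of the unordered pairs are part of the input, and only the probabilities of the two orders are to be optimized.

**Remark 2.** It is also hard to recognize whether uniform sampling can be improved substantially. For $A=A(\Gamma,\varepsilon)$, put $\zeta=\sum_{c,l}|\langle z_{c,l},x\rangle|^2$. Subtracting rows within the triples gives $\varepsilon^2\zeta\le4\|Ax\|^2$. We also have
$$\|x_u\|\le\|Ax\|,\qquad\|x_w\|^2\le\zeta,\qquad\varepsilon^2\|x_v\|^2\le10\zeta.$$
Thus $\|Ax\|^2\ge\varepsilon^4\|x\|^2/41$. By (5) with uniform $q$, the uniform criterion has $K\le130\,n/\varepsilon^4$.

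This criterion has $J_c=0$ for all $c$, so $\chi_p$ may be taken constant. Lemma 4.3 then shows that its cost is of exact order $n/\varepsilon^4$. Consequently, uniform sampling is optimal up to an absolute constant for graphs of the second kind. For properly colorable graphs, it can be beaten by a factor of order $\varepsilon^{-2}$.

## 5. Conclusions and future works

We have determined how far polynomial time preprocessing can optimize a fixed criterion for the randomized DR method, assuming P ≠ NP. For the number of iterations needed to halve the root mean square error, the best approximation factor on systems with all angles at least $\theta$ is of order $\sin^{-2}\theta$. Without a restriction on the angles, the best exponent of $K_*$ is 2. The semidefinite program designed for the Kaczmarz method attains both bounds.

These are worst-case results, and they leave room for better criteria on structured families of matrices. They do not cover criteria that change during the iteration, or methods with momentum. For the asymptotic costs $K_1$ and $K_2$ we have proved the lower bounds only, and it remains to decide whether a factor of order $\sin^{-2}\theta$ can be attained for them.
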